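# The Approximation Threshold of Adaptive Cascade Submodular Maximization with State-Dependent Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive cascade submodular maximization, a policy selects items one at a time, observes their states, and may be stopped after each selection. Tang and Yuan gave a 0.12 approximation when the probability of continuing does not depend on the observed state. We allow it to depend on that state and determine the optimal approximation ratio. It is exactly $1/2$: a greedy policy attains it, and improving on it is NP-hard even for adaptive cascade submodular utilities. More generally, if no state stops the process with probability above $\eta$, the threshold for adaptive submodular utilities is a number $\beta(\eta)$ given by an explicit recursion, and the same policy attains it for every $\eta$. In the original model, our results raise the guarantee from 0.12 to $1/2$ under a weaker assumption. They also show that the exact ratio of Tang and Yuan's policy is $0.217\ldots$, and that changing its mixing probability makes it optimal among marginal-based policies that do not know the scale of the user's patience.

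## 1. Introduction

Golovin and Krause (2011) showed that greedy selection keeps its $1-1/e$ guarantee when items have random states, provided that the utility is adaptive monotone and adaptive submodular. Tang and Yuan (2021a) added a *continuation probability* to each item, so that a selection may end the process. They introduced adaptive cascade submodular functions and gave a 0.12 approximation for them. In their model, the chance of continuing after an item is the same whatever state the item reveals. In the motivating applications, the two are often linked.

**Example 1:** In sponsored search, the state of an advertisement records whether it was clicked. A click ends the session in the cascade model of Craswell et al. (2008), and ends it with some probability in the model of Guo et al. (2009). The event that produces utility is also the event that stops the process.

**Example 2:** In an online quiz, the state of a question records whether it was answered or declined. Tang and Yuan (2021b) give these outcomes different continuation probabilities. They treat only non-adaptive solutions, and point out that their adaptive model lacks this feature.

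We study the adaptive problem with such dependence. Each item still has a fixed overall continuation probability, whatever has been observed before it. Let $\eta$ bound the probability of stopping in any single state. Our results are as follows.

1. Selecting by expected gain per unit of stopping probability achieves ratio $\beta(\eta)$, where $\beta(1)=1/2$, $\beta(1/2)\approx0.599$ and $\beta(1/4)\approx0.639$. Only adaptive monotonicity and adaptive submodularity are needed (Theorems 1 and 2).
2. No policy that accesses the prior through expected marginal gains does better. This bound is unconditional, and holds for independent states and adaptive cascade submodular utilities (Theorem 3).
3. Doing better is NP-hard even when the prior is given in full. For $\eta=1$, this holds for adaptive cascade submodular utilities (Theorem 4).
4. If earlier observations can change an item's stopping probability by a factor $\kappa$, the threshold is $1/(1+\kappa)$ (Corollary 1).

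The hard instances contain two kinds of items with the same expected gain and the same stopping probability. One kind can stop the process only after delivering its full value, while the other can stop it at any time. We make the two kinds hard to tell apart. A variant of these instances determines the exact ratio of Tang and Yuan's policy in their own model (Theorem 5).

## 2. Related Work

The closest study is Tang and Yuan (2021a). To our knowledge, its ratio of 0.12 is the best published guarantee for the adaptive problem, and it gives no lower bound. Tang and Yuan (2021b) obtain nearly $(1-1/e)/4$ for non-adaptive quiz design with state-dependent continuation and a cardinality constraint, and prove hardness $1-1/e$ for that constrained problem. Our lower bounds use no cardinality constraint. For linear utilities, Kempe and Mahdian (2008) showed that the selected items should be sorted by value divided by stopping probability. Our policy is the adaptive form of their rule, and our contribution is its tight analysis.

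Several ingredients have precedents. Feige et al. (2004) compare the greedy and optimal orders on different time scales for min-sum set cover, and obtain hardness from weighted copies of one instance. Golovin and Krause (2011) extend that comparison to adaptive policies. We follow the same outline, but our discounts are random and correlated with the gains, which calls for a change of measure. Our utility function resembles the adaptivity gap example of Asadpour and Nazerzadeh (2016). Items whose states locate a valuable item appear in the lower bounds of Ghuge et al. (2021). We protect such information by standard additive secret sharing over a set cover instance. Finally, Kawase et al. (2019) randomize between two greedy rules to handle an unknown knapsack capacity, a setting related to Section 6.

## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$.

### 3.1. Items and States

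There is a set $E$ of $m$ items. Item $i$ has a random state $\Phi_i$ from a finite set, and states may be correlated. A *partial realization* $\psi$ records the states of the items in $\mathrm{dom}(\psi)$. We consider only partial realizations of positive probability, and $\mathbb E[\cdot\mid\psi]$ conditions on $\Phi$ agreeing with $\psi$.

After $i$ is selected and $\Phi_i$ is observed, the process stays live with probability $\delta_i(\Phi_i)$, using fresh randomness. Unless stated otherwise, we assume the following.

**Assumption 1.** Each item $i$ has a *stopping probability* $w_i>0$ such that $\mathbb E[1-\delta_i(\Phi_i)\mid\psi]=w_i$ whenever $i\notin\mathrm{dom}(\psi)$.

The identity holds for every prior when the functions $\delta_i$ are constant, which is the model of Tang and Yuan (2021a). It also holds for all functions $\delta_i$ when states are independent. Following that paper, we call $c(i)=-\ln(1-w_i)$ the *virtual cost* of $i$.

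An instance is *$\eta$-bounded* if $\delta_i\ge1-\eta$ for every item and state. Every instance is 1-bounded.

### 3.2. Policies and Problem Formulation

A policy chooses the next item from its observations. It receives $f(S,\Phi)\ge0$, where $S$ is the selected set when the process ends. This includes the case where the policy stops or runs out of items. Define
$$\Delta(i\mid\psi)=\mathbb E[f(\mathrm{dom}(\psi)\cup\{i\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\psi],$$
which is zero for $i\in\mathrm{dom}(\psi)$.

Suppose a deterministic policy $\pi$ would select $i_1,i_2,\dots$ if never stopped, and let $\psi_k$ be its first $k$ observations. Its expected utility is
$$f_{avg}(\pi)=\mathbb E[f(\emptyset,\Phi)]+G(\pi),\qquad G(\pi)=\mathbb E\sum_k\Big(\prod_{l<k}\delta_{i_l}(\Phi_{i_l})\Big)\Delta(i_k\mid\psi_{k-1}).\tag{1}$$
Let $\pi^{opt}$ maximize $f_{avg}$, and put $G^*=G(\pi^{opt})$. Since $f\ge0$, it suffices to prove approximation guarantees for $G$.

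**Definition 1 (Marginal-Based Policy).** A possibly randomized policy is *marginal-based* if its only information about the prior comes from the states it observes, the numbers $w_i$, and the values $\Delta(i\mid\psi)$ at its current partial realization. It may know $f$ and the functions $\delta_i$, and its running time is unrestricted.

The policy of Tang and Yuan (2021a) is marginal-based, as is ours.

### 3.3. Adaptive Cascade Submodularity and Monotonicity

**Definition 2 (Golovin and Krause 2011).** The function $f$ is *adaptive monotone* if always $\Delta(i\mid\psi)\ge0$. It is *adaptive submodular* if $\Delta(i\mid\psi)\ge\Delta(i\mid\psi')$ whenever $\psi\subseteq\psi'$ and $i\notin\mathrm{dom}(\psi')$.

**Definition 3 (Tang and Yuan 2021a).** The function $f$ is *adaptive cascade submodular* if the following holds for all $\psi\subseteq\psi'$, all $V\subseteq E\setminus\mathrm{dom}(\psi')$, and all vectors of constant continuation probabilities. The largest expected gain of a policy restricted to $V$ is at least as large starting from $\psi$ as starting from $\psi'$.

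Both definitions concern only $f$ and the prior. For adaptive monotone functions, Definition 3 implies adaptive submodularity, by taking $|V|=1$.

All utilities below are adaptive monotone and adaptive submodular. By (1), we may then take $\pi^{opt}$ to be deterministic and to select every item unless stopped.

## 4. The Hazard Greedy Policy

### 4.1. Technical Lemmas

We first define the threshold. Fix $\eta\in(0,1)$ and an integer $N\ge1$, and put $\sigma=1-\eta$. Let $q_N=1/(1+N\eta)$. For $n=N-1,\dots,1$, let $q_n$ be the positive solution of
$$1-(1+n\eta)q_n=\Big(\frac{\sigma q_n}{q_{n+1}}\Big)^{1+\frac1{n\eta}}\big(1-(1+n\eta)q_{n+1}\big).\tag{2}$$
Inductively $q_{n+1}<1/(1+n\eta)$, so the right side is positive and increasing in $q_n$, while the left side is decreasing. Comparing the sides at $q_{n+1}$ and $q_{n+1}/\sigma$ gives a unique solution, with
$$q_{n+1}<q_n<q_{n+1}/\sigma,\qquad q_n<1/(1+n\eta).$$

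**Definition 4 (Threshold).** Let $\beta_N=q_1$ and $\beta(\eta)=\inf_N\beta_N$. For $\eta=1$, we use only $N=1$ and set $\beta(1)=\beta_1=1/2$.

Set $t_1=0$, $t_{n+1}=t_n+\ln\frac{q_{n+1}}{\sigma q_n}$ for $n<N$, and $t_{N+1}=\infty$. Call $[t_n,t_{n+1})$ *phase $n$*. In phase $n$, define $q(t)$ by
$$1-(1+n\eta)q(t)=e^{(1+\frac1{n\eta})(t-t_n)}\big(1-(1+n\eta)q_n\big).$$
By (2), $q$ is continuous. It is positive and non-increasing, and in phase $n$ it satisfies $n\eta(q-q')=1-q$. Hence the decreasing function $\mu(t)=e^{-t}q(t)/\beta_N$ satisfies
$$\mu(t_n)=\sigma^{n-1},\qquad -n\eta\,\mu'(t)=\frac{e^{-t}(1-q(t))}{\beta_N}=\frac{e^{-t}}{\beta_N}-\mu(t)\quad\text{in phase }n.\tag{3}$$

The first lemma is used to analyze the policy. For $y>0$, let
$$H(y)=\eta\sum_{n\ge1}(\sigma^{n-1}-y)^+=\max_{n\ge0}\,(1-\sigma^n-n\eta y).$$
Put $\epsilon_N=(1+N\eta)\sigma^N$. Then $\epsilon_N<1$ and $\epsilon_N\to0$.

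**Lemma 1.** *Let $\eta<1$.*

*(a) For $e_1,\dots,e_m\in[0,\eta]$ and $y>0$, we have $\sum_je_j\big(\prod_{l<j}(1-e_l)-y\big)^+\le H(y)$.*

*(b) For $t\ge0$, we have $\beta_N(1-\epsilon_N)H(\mu(t))\le\int_0^te^{-s}(1-q(s))\,ds$.*

*Proof:* (a) The indices at which the product exceeds $y$ form a prefix $[r]$. The sum therefore equals $1-\prod_{j\le r}(1-e_j)-y\sum_{j\le r}e_j$. This expression is multilinear, so its maximum on $[0,\eta]^r$ is attained at a vertex. At a vertex it equals $1-\sigma^n-n\eta y$ for some $n$.

(b) Let $H_N(y)=\eta\sum_{n\le N}(\sigma^{n-1}-y)^+$. Inside phase $n$, exactly $n$ terms of $H_N(\mu(t))$ are positive. Since $H_N(\mu(0))=0$, equation (3) shows that $\beta_NH_N(\mu(t))$ equals the integral. If $y\ge\sigma^N$, then $H_N(y)=H(y)$. Otherwise $H_N(y)\ge1-\epsilon_N$ and $H(y)\le1$. $\Box$

The second lemma supplies the weights of the hard instances. Let $\Lambda$ be the continuous function with $\Lambda(0)=1$ and $\Lambda'=-\Lambda/(n\eta)$ in phase $n$. Define
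$$v_n=\eta\Lambda(t_n),\qquad W=\sum_{n\le N}\sigma^{n-1}v_n,$$
$$g(t)=\max\Big\{\sum_{n\le N}v_n(1-e^{-s_n/\eta}):\ s_n\ge0,\ \sum_ns_n\le t\Big\}.$$
For $\eta=1$, these read $v_1=W=1$ and $g(t)=1-e^{-t}$.

**Lemma 2.** $\int_0^\infty e^{-t}g(t)\,dt=\beta_NW$.

*Proof:* Take $s_n(t)=\eta\ln(\Lambda(t_n)/\Lambda(t))$ if $t_n\le t$, and $s_n(t)=0$ otherwise. In phase $n$, the first $n$ coordinates grow at rate $1/n$, so $\sum_ns_n(t)=t$. The partial derivatives of the objective equal $\Lambda(t)$ in these coordinates and are at most $\Lambda(t)$ in the others. By concavity this choice is optimal, and $g'=\Lambda$.

By (3), $e^{-t}\Lambda=-\beta_Nn\eta\,(\mu\Lambda)'$ in phase $n$. Integrating by parts and then summing over phases gives
$$\int_0^\infty e^{-t}g\,dt=\int_0^\infty e^{-t}\Lambda\,dt=\beta_N\eta\sum_{n\le N}\mu(t_n)\Lambda(t_n)=\beta_NW.\qquad\Box$$

The third lemma compares two policies on the same realization. Let $a_1,\dots,a_m$ be the order of a deterministic policy and $o_1,\dots,o_m$ the order of $\pi^{opt}$, both run without stopping. Let $\psi_{k,j}$ record the states of $\{a_1,\dots,a_k\}\cup\{o_1,\dots,o_j\}$. It determines both prefixes, as well as the next items $a_{k+1}$ and $o_{j+1}$.

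For every attainable $\psi$, the event $\psi_{k,j}=\psi$ is exactly the event that $\Phi$ agrees with $\psi$. Thus Assumption 1 and Definition 2 apply when conditioning on $\psi_{k,j}$. Write
$$X_{k,j}=\Delta(a_k\mid\psi_{k-1,j}),\qquad Y_{k,j}=\Delta(o_j\mid\psi_{k,j-1}).$$
Then $X_{k,m}=Y_{m,j}=0$, and $Y_{k,j}$ is non-increasing in $k$.

**Lemma 3.** *If $z_k$ is determined by $\psi_{k-1,0}$ and $u_j$ by $\psi_{0,j-1}$, then*
$$\mathbb E\sum_ju_jY_{0,j}-\mathbb E\sum_kz_kX_{k,0}=\mathbb E\sum_{j,k}(u_j-z_k)(Y_{k-1,j}-Y_{k,j}).$$

*Proof:* The terms containing $u_j$ telescope in $k$. Let $F_{k,j}=f(\mathrm{dom}(\psi_{k,j}),\Phi)$. Given $\psi_{k-1,j-1}$, both $Y_{k-1,j}-Y_{k,j}$ and $X_{k,j-1}-X_{k,j}$ have the same conditional expectation as
$$F_{k-1,j}+F_{k,j-1}-F_{k-1,j-1}-F_{k,j}.$$
So in the terms containing $z_k$ we may replace the first difference by the second, which telescopes in $j$. $\Box$

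### 4.2. Algorithm Design

The *hazard greedy policy* $\pi^h$ repeats one step while the process is live and items remain. It selects an unselected item maximizing
$$\Delta(i\mid\psi)/w_i,$$
breaking ties in a fixed order, and adds the observed state to $\psi$. It does not need to know $\eta$.

### 4.3. Performance Analysis

Let $a_1,\dots,a_m$ be the order of $\pi^h$, and put $G=G(\pi^h)$. Define
$$R_k=\prod_{l\le k}\delta_{a_l}(\Phi_{a_l}),\qquad P_j=\prod_{l<j}\delta_{o_l}(\Phi_{o_l}),\qquad \lambda_k=\frac{X_{k,0}}{w_{a_k}},\qquad\lambda_{m+1}=0.$$
Then $G=\mathbb E\sum_kR_{k-1}X_{k,0}$ and $G^*=\mathbb E\sum_jP_jY_{0,j}$. The greedy rule and adaptive submodularity give
$$\lambda_1\ge\lambda_2\ge\cdots,\qquad Y_{k,j}\le\lambda_{k+1}w_{o_j}.\tag{4}$$

We begin with the unrestricted case, where Assumption 1 can be relaxed.

**Theorem 1.** *Suppose that $\kappa\ge1$ and the numbers $w_i>0$ satisfy*
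$$w_i/\kappa\le\mathbb E[1-\delta_i(\Phi_i)\mid\psi]\le w_i\quad\text{whenever }i\notin\mathrm{dom}(\psi).\tag{5}$$
*Then $f_{avg}(\pi^h)\ge f_{avg}(\pi^{opt})/(1+\kappa)$. In particular, the ratio is at least $1/2$ under Assumption 1.*

*Proof:* Apply Lemma 3 with $u_j=P_j$ and $z_k=R_{k-1}$. Since $P_j-R_{k-1}\le P_j(1-R_{k-1})$, summation by parts gives
$$G^*-G\le\mathbb E\sum_k(R_{k-1}-R_k)\sum_jP_jY_{k,j}.$$
By (4) and (5), $Y_{k,j}\le\kappa\lambda_k\,\mathbb E[1-\delta_{o_j}(\Phi_{o_j})\mid\psi_{k,j-1}]$. This also holds if $o_j$ has already been observed, since then $Y_{k,j}=0$. The quantities $R_{k-1},R_k,\lambda_k,P_j$ are determined by $\psi_{k,j-1}$, and $\sum_jP_j(1-\delta_{o_j}(\Phi_{o_j}))\le1$. Therefore
$$G^*-G\le\kappa\,\mathbb E\sum_k(R_{k-1}-R_k)\lambda_k\le\kappa\,\mathbb E\sum_kR_{k-1}w_{a_k}\lambda_k=\kappa G.\qquad\Box$$

For $\eta<1$, the main difficulty is that the two policies may share items. The observations of $\pi^{opt}$ can then reveal part of the random discount of $\pi^h$. We handle the shared items separately.

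**Theorem 2.** *On every $\eta$-bounded instance, $f_{avg}(\pi^h)\ge\beta(\eta)f_{avg}(\pi^{opt})$.*

*Proof:* Theorem 1 covers $\eta=1$. Let $\eta<1$ and fix $N$. Define
$$T_k=\sum_{l\le k}c(a_l),\qquad L_k=e^{T_k}R_k=\prod_{l\le k}\frac{\delta_{a_l}(\Phi_{a_l})}{1-w_{a_l}},\qquad z_k=\frac{q(T_k)R_{k-1}}{\beta_N}.$$
By Assumption 1, $L_k$ is a martingale with respect to $(\psi_{k,0})_k$. Both $T_k$ and $z_k$ are determined by $\psi_{k-1,0}$, and $z_k\ge\mu(T_k)L_k$. Put $Z=\mathbb E\sum_kz_kX_{k,0}\ge0$.

*Step 1: Decomposition into levels.* For $\ell>0$, let
$$\rho_j=\min\{k\ge0:Y_{k,j}\le\ell w_{o_j}\},\qquad\tau=\min\{k\ge0:\lambda_{k+1}\le\ell\}.$$
By (4), $\rho_j\le\tau\le m$. For $k\ge1$ we have $Y_{k-1,j}-Y_{k,j}=w_{o_j}\int_0^\infty\mathbf 1[\rho_j=k]\,d\ell$. Lemma 3 therefore gives
$$G^*-Z=\int_0^\infty\sum_jA_j(\ell)\,d\ell,\qquad A_j(\ell)=\mathbb E\big[w_{o_j}\mathbf 1[\rho_j\ge1](P_j-z_{\rho_j})\big].\tag{6}$$

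*Step 2: Replacing $\rho_j$ by $\tau$.* Fix $\ell$ and $j$, and write $\rho=\rho_j$. Factor $L_k=L'_kL''_k$, where $L'_k$ contains the factors of the items in $\{o_1,\dots,o_{j-1}\}$.

With respect to $(\psi_{k,j-1})_k$, the process $L''_k$ is a martingale starting at 1, and $\rho\le\tau$ are bounded stopping times. Moreover, $w_{o_j}$, $P_j$ and $\mathbf 1[\rho\ge1]$ are determined by $\psi_{0,j-1}$. Using $z_\rho\ge\mu(T_\rho)L'_\rho L''_\rho$ and optional stopping on each of the two terms, we obtain
$$A_j(\ell)\le\mathbb E\big[w_{o_j}\mathbf 1[\rho\ge1]\,L''_\tau\,\big(P_j-\mu(T_\rho)L'_\rho\big)\big].$$

At step $k$, the quantity $\mu(T_k)$ is multiplied by at most $1-w_{a_k}$, because $q$ is non-increasing. The quantity $L'_k$ is multiplied by at most $1/(1-w_{a_k})$. So $\mu(T_k)L'_k$ is non-increasing in $k$, and
$$A_j(\ell)\le\mathbb E\big[w_{o_j}L_\tau\big(P_j/L'_\tau-\mu(T_\tau)\big)^+\big].\tag{7}$$

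*Step 3: Summing over the optimal policy.* Define
$$e_j=\begin{cases}w_{o_j}&\text{if }o_j\in\{a_1,\dots,a_\tau\},\\ 1-\delta_{o_j}(\Phi_{o_j})&\text{otherwise.}\end{cases}$$
Then $e_j\in[0,\eta]$, and the ratio $P_j/L'_\tau$ in (7) equals $\prod_{l<j}(1-e_l)$.

Since $\tau$ is a stopping time for the greedy observations, conditioning on $\psi_{\tau,j-1}$ is again conditioning on agreement with a partial realization. Assumption 1 thus gives $\mathbb E[e_j\mid\psi_{\tau,j-1}]=w_{o_j}$. The other factors in (7) are determined by $\psi_{\tau,j-1}$, so we may replace $w_{o_j}$ by $e_j$. Lemma 1(a) yields
$$\sum_jA_j(\ell)\le\mathbb E[L_\tau H(\mu(T_\tau))].\tag{8}$$

*Step 4: Charging the greedy policy.* By Lemma 1(b) and the monotonicity of $q$,
$$\beta_N(1-\epsilon_N)H(\mu(T_\tau))\le\sum_k\mathbf 1[\lambda_k>\ell]\,(1-q(T_k))\,e^{-T_{k-1}}w_{a_k}.$$
The $k$-th term is determined by $\psi_{k-1,0}$ and vanishes unless $k\le\tau$. After multiplying by $L_\tau$ and taking expectations, we may therefore replace $L_\tau$ by $L_{k-1}$ in that term. Integrating over $\ell$ and using (6) and (8) gives
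$$\beta_N(1-\epsilon_N)(G^*-Z)\le\mathbb E\sum_k(1-q(T_k))R_{k-1}X_{k,0}=G-\beta_NZ.$$
Hence
$$G\ge\beta_N(1-\epsilon_N)G^*.\tag{9}$$
Since $\beta_N\ge\beta(\eta)$, letting $N\to\infty$ proves the theorem. $\Box$

## 5. Matching Lower Bounds

### 5.1. Instance Design

Fix $\eta\in(0,1]$, an integer $N$ (with $N=1$ if $\eta=1$), and a small $\varepsilon\in(0,\eta)$. Take $v_n$ and $W$ from Lemma 2, and let $\bar v=\sum_nv_n$. Choose $p>0$, and then integers $Q$ and $J$, so that
$$\max\Big\{2p,\ \frac1{\eta pQ},\ N(1-p)^J\Big\}\le\frac{\varepsilon W}{\bar v}.\tag{10}$$

**Design of $I_\theta$.** For each *class* $n\in[N]$ and each *label* in $\mathbb Z_Q$, create $J$ *utility items*. Let $E_n$ be the set of items of class $n$. For a given $\theta\in\mathbb Z_Q$, states are independent:

- An item with label $\theta$ has state 1 with probability $p$, and state 0 otherwise.
- Every other item has state $p$.

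The utility and continuation functions are
$$f(S,\phi)=\sum_{n\le N}v_n\Big(1-\prod_{i\in S\cap E_n}(1-\phi_i)\Big),\qquad\delta_i(\phi_i)=1-\eta\phi_i.$$

**Design of $I_{\mathcal S}$.** Let $\mathcal S$ be a family of subsets of a universe $U$, and let $K$ be a positive integer. Draw independent uniform shares $\xi_u\in\mathbb Z_Q$ for $u\in U$, and set $\theta=\sum_u\xi_u$. Given the shares, generate the utility items as in $I_\theta$.

For each $S\in\mathcal S$, add a *key item* with state $(\xi_u)_{u\in S}$. Key items do not affect $f$ and have constant continuation probability $1-\varepsilon/K$.

### 5.2. Technical Lemmas

**Lemma 4.** *The instances $I_\theta$ and $I_{\mathcal S}$ are $\eta$-bounded, satisfy Assumption 1, and are adaptive monotone and adaptive submodular. The instance $I_\theta$ is adaptive cascade submodular, and so is $I_{\mathcal S}$ when $N=1$.*

*Proof:* Given $\theta$ and all other states, a utility item has mean state $p$. So an unselected item $i\in E_n$ has stopping probability $\eta p$, and
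$$\Delta(i\mid\psi)=p\,v_n\prod_{i'\in\mathrm{dom}(\psi)\cap E_n}(1-\psi_{i'}).\tag{11}$$
This is non-negative and non-increasing in $\psi$. Key items have zero marginal gain. This proves the first statement.

In $I_\theta$, take $\psi\subseteq\psi'$ and $V$ as in Definition 3. The states in $V$ have the same law given $\psi$ and given $\psi'$. For each outcome, every subset of $V$ adds at least as much utility after $\psi$ as after $\psi'$. So Definition 3 holds.

In $I_{\mathcal S}$ with $N=1$, let $D(\psi)$ be $v_1$ times the product in (11). Fix constant continuation probabilities $d_i$. Put $p_i=p$ for utility items and $p_i=0$ for key items. Selecting $i$ gains $p_iD(\psi)$ in expectation, and leaves $D$ with expectation $(1-p_i)D(\psi)$. By induction on $|V|$, the optimal gain from $V$ is $D(\psi)C(V)$, where
$$C(\emptyset)=0,\qquad C(V)=\max_{i\in V}\{p_i+d_i(1-p_i)C(V\setminus\{i\})\}.$$
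Since $D(\psi)$ is non-increasing in $\psi$, Definition 3 holds. $\Box$

**Lemma 5.** *A policy that knows $\theta$ can obtain at least $(1-\varepsilon)W$.*

*Proof:* For $n=1,\dots,N$ in turn, select items of class $n$ and label $\theta$ until one has state 1. State 0 never stops the process. State 1 earns $v_n$ and continues with probability $\sigma$. With unlimited copies, the expected utility is $W$. Some class needs more than $J$ copies with probability at most $N(1-p)^J$, which costs at most $\varepsilon W$ by (10). $\Box$

The *blind run* of a policy is the run in which every utility item returns state $p$, while key items return their true states. Marginal gains are reported by (11). The policy is extended arbitrarily to histories on which it is undefined.

**Lemma 6.** *In expectation, a blind run selects at most $1/(\eta p)$ utility items and earns at most $(\beta_N+\varepsilon)W$.*

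*Proof:* Fix the shares and the policy's random choices. The utility items then form a fixed sequence. More than $h$ of them are selected with probability at most $(1-\eta p)^h$, which proves the first claim.

Since $(1-\eta p)^h\le e^{-\eta ph}$, their number is stochastically at most $1+\lfloor T/(\eta p)\rfloor$, where $T$ is exponential with mean 1. Let $h_n$ count the items of class $n$ among the first $\lfloor T/(\eta p)\rfloor$. For every integer $h\ge0$,
$$e^{-ph}-(1-p)^h\le he^{-p(h-1)}p^2/2\le p.$$
The one additional item adds at most $p\bar v$. So the utility is at most
$$\sum_nv_n(1-e^{-ph_n})+2p\bar v\le g(T)+\varepsilon W,$$
where we take $s_n=\eta ph_n$ in the definition of $g$. Lemma 2 gives $\mathbb E[g(T)]=\beta_NW$. $\Box$

### 5.3. Hardness Analysis

**Theorem 3.** *For every $\eta\in(0,1]$, no marginal-based policy has ratio greater than $\beta(\eta)$ on $\eta$-bounded instances. This holds even for independent states and adaptive cascade submodular utilities.*

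*Proof:* Draw $\theta$ uniformly and run the policy on $I_\theta$. Neither $f$, the functions $\delta_i$, the numbers $w_i$, nor formula (11) depends on $\theta$. With the same random coins, the actual run therefore agrees with the blind run until an item of label $\theta$ is selected.

The blind run is independent of $\theta$. By Lemma 6, it selects such an item with probability at most $1/(\eta pQ)$. Utility never exceeds $\bar v$, so by (10) the policy earns at most $(\beta_N+2\varepsilon)W$ on average over $\theta$.

By Lemma 5, its ratio on some $I_\theta$ is at most $(\beta_N+2\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\to0$ and take the infimum over $N$. $\Box$

To remove the restriction on policies, we use the following hardness result (Bellare et al. 1993; Trevisan 2001 for bounded set sizes). For every constant $B$, given $(U,\mathcal S,K)$, it is NP-hard to distinguish whether $U$ can be covered by $K$ sets or requires more than $BK$ sets. The set sizes may be bounded by a constant depending on $B$.

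**Theorem 4.** *Fix a rational $\eta\in(0,1]$ and a constant $\alpha>\beta(\eta)$. It is NP-hard to approximate the optimal utility of an $\eta$-bounded instance within ratio $\alpha$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy achieves ratio $\alpha$, even given a full description of the prior and exact marginal gains. For $\eta=1$, both statements hold for adaptive cascade submodular utilities.*

*Proof:* Choose $N$ and $\varepsilon$ so that $\beta_N+3\varepsilon<\alpha(1-\varepsilon)^2$. Take $B\ge\bar v/(\varepsilon^2W)$ and construct $I_{\mathcal S}$. The parameters $N,p,Q,J,B$ are constants. Hence the instance has polynomial size, each item has constantly many states, the prior is easy to sample, and (11) gives the marginal gains. We may take $p$ and $\varepsilon$ rational. Rounding the $v_n$ to rationals changes all utilities by an arbitrarily small constant.

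Suppose $K$ sets cover $U$. Selecting their key items reveals $\theta$ and leaves the process live with probability at least $1-\varepsilon$. By Lemma 5, the optimum is at least $(1-\varepsilon)^2W$.

Suppose every cover has more than $BK$ sets, and consider any deterministic policy. Its blind run selects at most $K/\varepsilon$ key items in expectation. By Markov's inequality, these cover $U$ with probability at most $1/(\varepsilon B)$.

Now condition on a complete blind run whose key items miss some $u\in U$. The share $\xi_u$ is still uniform and independent of the other shares, so $\theta$ is uniform. Consequently, the blind run selects an item of label $\theta$ with probability at most
$$\frac1{\varepsilon B}+\frac1{\eta pQ}\le\frac{2\varepsilon W}{\bar v}.$$
Outside this event, the actual run equals the blind run. By Lemma 6, the optimum is at most $(\beta_N+3\varepsilon)W$.

This gap proves NP-hardness. A polynomial-time policy of ratio $\alpha$ would distinguish the two cases by repeated simulation, since utilities are bounded and the gap is constant. The last claim follows from Lemma 4, because $N=1$ when $\eta=1$. $\Box$

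The same construction shows that no constant ratio is possible if Assumption 1 is simply dropped.

**Corollary 1.** *For rational $\kappa\ge1$, the optimal ratio under condition (5) is $1/(1+\kappa)$, in the senses of both Theorem 3 and Theorem 4. This holds even for adaptive cascade submodular utilities.*

*Proof:* Theorem 1 attains this ratio. For the lower bound, take $\eta=N=1$ and $p<1/\kappa$, and change the continuation probability in state $p$ to $1-\kappa p$. Then (5) holds with $w_i=\kappa p$ for all utility items. The function $f$, the prior, and Lemma 5 are unchanged.

In expectation, a blind run now selects at most $1/(\kappa p)$ utility items and earns at most
$$\sum_{h\ge0}p(1-p)^h(1-\kappa p)^h=\frac1{1+\kappa-\kappa p}.$$
Use these bounds in place of Lemma 6 in both proofs, with $p$ and $\varepsilon$ sufficiently small. $\Box$

## 6. The Adaptive Greedy Plus Policy

We return to the original model, with constant continuation probabilities $\delta_i\in(0,1)$. Tang and Yuan (2021a) mix two policies. The policy $\pi_A$ starts with the best single item, and $\pi_B$ repeatedly maximizes $\Delta(i\mid\psi)/c(i)$. Let $\pi^x$ run $\pi_A$ with probability $x$ and $\pi_B$ otherwise. Their parameter choice gives $x=1-(2-1/e)^{-1/2}$.

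Call a policy *scale-free* if its choices do not change when every $\delta_i$ is replaced by $\delta_i^\gamma$, for any common $\gamma>0$. Such a policy needs the relative costs of the items but not the user's overall patience. Every $\pi^x$ is scale-free. Put $\beta_0=\sup_{0<\eta<1}\beta(\eta)$.

**Theorem 5.** *The worst-case ratio of $\pi^x$ is exactly $\min\{x,(1-x)\beta_0\}$. No scale-free marginal-based policy has ratio greater than $\beta_0/(1+\beta_0)$. Both statements remain true when restricted to adaptive cascade submodular utilities.*

*Proof:* *The guarantee.* Let $b=\max_i\Delta(i\mid\emptyset)$, so that $G(\pi_A)\ge b$. Since $\sum_j(P_j-P_{j+1})\le1$,
$$G^*\le b+G',\qquad\text{where }G'=\mathbb E\sum_jP_{j+1}Y_{0,j}.$$
It suffices to show that $G(\pi_B)\ge\beta_0G'$.

Fix $\eta<1$ and $N$. Use the notation of Section 4.3 for the order of $\pi_B$, with $c(i)$ replacing $w_i$ in the definitions of $\lambda_k$ and $\rho_j$. Apply Lemma 3 with $u_j=P_{j+1}$ and $z_k=\mu(T_k)$, which is allowed because the $\delta_i$ are constant. Since $\rho_j\le\tau$ and $\mu$ is decreasing, the decomposition into levels gives
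$$G'-Z\le\mathbb E\int_0^\infty\sum_jc(o_j)\big(P_{j+1}-\mu(T_\tau)\big)^+d\ell.$$
For every $y>0$,
$$\sum_jc(o_j)(P_{j+1}-y)^+\le\int_0^\infty(e^{-s}-y)^+ds=\int_0^1(1-y/r)^+dr\le H(y).$$
The last step bounds the integrand on each interval $[\sigma^n,\sigma^{n-1}]$ by its value at the right endpoint.

By Lemma 1(b),
$$\beta_N(1-\epsilon_N)H(\mu(T_\tau))\le\int_0^{T_\tau}\big(e^{-s}-\beta_N\mu(s)\big)ds\le\sum_{k\le\tau}c(a_k)(R_{k-1}-\beta_Nz_k).$$
Integrating over $\ell$ yields $\beta_N(1-\epsilon_N)(G'-Z)\le G(\pi_B)-\beta_NZ$, so $G(\pi_B)\ge\beta_N(1-\epsilon_N)G'$. Let $N\to\infty$ and take the supremum over $\eta$.

*The lower bound.* Fix a small $\eta$ and choose $N$ with $\beta_N\le\beta_0+\varepsilon$. Take $I_\theta$ with $p\bar v\le\varepsilon^2W$, but give every utility item the constant continuation probability $1-\eta p$. Blind runs are unchanged.

With unlimited copies, the policy of Lemma 5 completes a class it has started with probability $1/(1+\eta-\eta p)$. It completes the class and stays live with probability $(1-\eta p)/(1+\eta-\eta p)$. Both are at least $\sigma$, so the optimum is at least $(\sigma-\varepsilon)W$.

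Add a deterministic item $i^*$ of additive value $\varepsilon W$. Choose its continuation probability below $\varepsilon W/\bar v$, and small enough that $\pi_B$ does not select it first. The argument in Lemma 4 still gives adaptive cascade submodularity.

Let $x$ be the probability that a given scale-free marginal-based policy starts with $i^*$. It depends on neither $\theta$ nor $\gamma$, and for $\pi^x$ it equals the mixing probability. Consider two scales.

- As $\gamma\to\infty$, only the first item counts. The limiting ratio is at most $x+\varepsilon$.
- At $\gamma=1$, starting with $i^*$ earns at most $2\varepsilon W$. Given any other start, the proof of Theorem 3 bounds the average utility over $\theta$ by $(\beta_N+3\varepsilon)W$, including the value of $i^*$.

The worst-case ratio is therefore at most $\min\{x,(1-x)\beta_0/\sigma\}+O(\varepsilon)$. Let $\varepsilon$ and then $\eta$ tend to zero. This proves the claim for $\pi^x$, and the general bound follows from $\max_x\min\{x,(1-x)\beta_0\}=\beta_0/(1+\beta_0)$. $\Box$

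Theorems 1 and 3 imply $\beta_0\ge1/2$, which gives the following.

**Corollary 2.** *The policy of Tang and Yuan (2021a) has exact ratio $1-(2-1/e)^{-1/2}=0.217\ldots$. With $x=\beta_0/(1+\beta_0)$, the policy $\pi^x$ is optimal among scale-free marginal-based policies.*

## 7. Numerical Evaluation

By Theorems 2 and 3, $\beta(\eta)$ is the exact ratio of $\pi^h$ on $\eta$-bounded instances. It is therefore non-increasing in $\eta$. Together with (9), this characterization also gives
$$\big(1-(1+N\eta)(1-\eta)^N\big)\beta_N\le\beta(\eta)\le\beta_N,$$
so recursion (2) computes the threshold to any precision. The table lists rounded values. Its last entry is extrapolated, and no proof relies on these numbers.

| $\eta$ | $1$ | $3/4$ | $1/2$ | $1/4$ | $\to0$ |
|---|---|---|---|---|---|
| $\beta(\eta)$ | $1/2$ | $0.554$ | $0.599$ | $0.639$ | $0.67$ |

The optimal scale-free ratio is thus about $0.40$. For $\eta=1/2$, the number $\beta_2$ is the real root of $q^3+6q=4$, which is below $0.626$. So the threshold is already less than $1-1/e$ when the process continues with probability at least one half in every state.

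## 8. Conclusion

When continuation may depend on the observed state, the approximation threshold of adaptive cascade submodular maximization is $1/2$. For adaptive submodular utilities with stopping probability at most $\eta$ in each state, the threshold is $\beta(\eta)$, and one greedy policy attains it for all $\eta$.

Two questions are not settled here. For $\eta<1$, our lower bound under adaptive cascade submodularity covers only marginal-based policies, since the NP-hard instances are shown only to be adaptive submodular. For constant continuation probabilities, we determine the best scale-free marginal-based ratio, but not the best ratio of unrestricted policies.
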